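# MACROSCOPIC STRONG HOMOGENEITY OF A NONCONVEX REGULARIZED ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularizer that is nonsmooth at zero yields estimates with exactly constant zones, which resist sufficiently small changes of the data. We ask how large the zones are, and how small the changes must be, when the resolution tends to infinity while the noise level and the regularization parameter stay fixed. We consider periodic $n\times n$ images, with $n$ a power of two, in white Gaussian noise. The estimate is a global minimizer of a quadratic data term plus the sum of the potential $|t|^q$, $0\le q<1$, over the horizontal and vertical differences. The regularization parameter is assumed large relative to the noise level, but independent of $n$.

We prove that most pixels of any macroscopic square on which the original image is constant lie in exactly constant zones of area of order $n^2$. This contrasts with total variation, $q=1$. If the whole original image is constant, a single zone covers most of the estimate, and we determine its stability radius in the Euclidean norm: it is $n^{\gamma+o(1)}$, with $\gamma=(1-2q)/(4-2q)$. The radius therefore tends to infinity for $q<1/2$ and to zero for $q>1/2$.

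**Key words.** nonconvex regularization, MAP estimation, staircasing, Potts model, perturbation analysis, random fields, multiscale analysis

**AMS subject classifications.** 49J52, 60K35, 62H35, 94A08

## 1. Introduction

An image $x^*$ on the periodic grid $\Lambda=(\mathbb Z/n\mathbb Z)^2$, with $n$ a power of two, is observed as $y=x^*+z$. The $z_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The estimate is any global minimizer of

$$\mathcal E_y(x):=\|x-y\|^2+\beta\Phi(x),\qquad \Phi(x):=\sum_{ij}\varphi(x_i-x_j),\tag{1.1}$$

where the sum runs over the edges of the grid. We study the potential functions (PFs)

$$\varphi(t)=|t|^q\ \text{ for } t\neq0,\qquad \varphi(0)=0,\qquad 0\le q<1.\tag{1.2}$$

The case $q=0$ is the "0-1", or Potts, PF.

Nikolova [14] sought the estimators that produce large strongly homogeneous zones from noisy data. For linearly independent differences, and under nondegeneracy conditions, she showed that the set of null differences is constant on a ball of data when $\varphi$ is nonsmooth at zero, and that smooth PFs lack this property. The dimension is fixed in that analysis. It does not tell how the size of the zones, or the radius of the ball, depends on the number of pixels.

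Nonsmoothness alone does not make the zones large. For $\varphi(t)=|t|$ and constant $x^*$, the level sets of the estimate are ground states of the random field Ising model [4]. In the plane these are almost surely unique in infinite volume, at each level [1]. The estimate thus has a local limit with atomless marginals, and for every fixed $\beta$ its largest zone has $o(n^2)$ pixels.

*We prove that every PF in* (1.2) *produces zones of order $n^2$ pixels at a fixed, sufficiently large $\beta$. For a constant original image we find the exact exponent of the stability radius of the dominant zone. It changes sign at $q=1/2$.*

The following heuristic explains the exponents. Shifting half of the image by $t$ costs $n^2t^2+nt^q$, and the noise returns about $nt$. For $q<1$ the shift does not pay. However, a nonconvex estimator is discontinuous: about $rn^2$ pixels are within $r$ of the value at which they detach from their zone. A perturbation of squared norm $r^3n^2$ detaches them, and then acts on the zone like a bias of size $r$. The zone splits when $n^2r^2$ exceeds $nr^q$.

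The difficulty is that the zone has a positive density of holes of every size. Their total energy is of order $n^2$, and they respond discontinuously to the value of the zone, whereas the energy at stake is at most of order $n$. No comparison principle is available. We remove the holes scale by scale and retain their exact energies as random potentials.

The second-order bound on nonzero differences in Lemma 2.4 is of the type found in [15, 5]. Statistical results for the 0-1 PF, such as [2, 8], use a parameter that grows at least logarithmically with the sample size. The recent bounds for planar total variation in [17] also use a parameter depending on $n$. For flat zones in the continuous total variation model, see [11]. The heuristic above begins with the argument of Imry and Ma [10]. Treating contours inside contours through effective random fields goes back to Imbrie [9] and to Bricmont and Kupiainen [3], for the Ising model in dimension three; related random surface models are studied in [6]. Allowing a bounded number of bad squares at each scale is borrowed from [7], and (8.1) is an analogue of Wegner's estimate [16]. We know of no earlier proof of macroscopic zones for (1.1) at fixed $\beta$ and $\sigma$, nor of an earlier determination of their stability radius.

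**Organization of the paper.** The results are stated in section 2. The noise is organized into scales in section 3, and the holes are removed in section 4. Macroscopic zones are obtained in section 5 and their stability is analyzed in section 6. Section 7 concludes. The probability estimates are proved in the appendix.

## 2. Macroscopic zones of global minimizers

### 2.1. Main results

DEFINITION 2.1. *A* zone *of $x$ is a maximal connected set of pixels on which $x$ is constant. A* jump *is an edge $ij$ with $x_i\ne x_j$.*

"With high probability" means with probability tending to one as $n\to\infty$, with $q,\beta,\sigma$ fixed. Put

$$\theta:=\frac{2-2q}{2-q},\qquad \gamma:=\frac{1-2q}{4-2q}.$$

In both theorems, $0\le q<1$ and $\varepsilon>0$ are given, and

$$\beta\ge\beta_0\,\sigma^{2-q},\tag{H}$$

where $\beta_0=\beta_0(q,\varepsilon)$ is sufficiently large.

THEOREM 2.2. *Assume* (H) *and let $\alpha>0$. There is $c_0>0$, independent of $n$ and $x^*$, with the following property. Let $x^*$ be constant on a square $Q$ of side at least $\alpha n$, and arbitrary elsewhere. With high probability, for every global minimizer of $\mathcal E_y$, at least $(1-\varepsilon)|Q|$ pixels of $Q$ belong to zones having at least $c_0n^2$ pixels.*

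THEOREM 2.3. *Assume* (H), *let $x^*$ be constant, and let $\delta>0$. With high probability the following hold.*

(a) *There is a set $Z$, depending only on $y$, with $|Z|\ge(1-\varepsilon)n^2$, such that for every $h$ with $\|h\|\le n^{\gamma-\delta}$, every global minimizer of $\mathcal E_{y+h}$ has a zone containing all but $o(n^2)$ pixels of $Z$. The bound $o(n^2)$ is uniform in $h$.*

(b) *There is $h$ with $\|h\|\le n^{\gamma+\delta}$ such that no global minimizer of $\mathcal E_{y+h}$ takes the same value on more than $(1/2+\varepsilon)n^2$ pixels.*

### 2.2. Equivalent formulation and notation

Dividing $x$ and $y$ by $\beta^{1/(2-q)}$, we may assume that **$\beta=1$ and $\sigma$ is small**. Subtracting a constant, we assume that $x^*=0$ on $Q$, or on $\Lambda$ for Theorem 2.3.

The PF is subadditive, and $\chi(t):=t^2+\varphi(t)$ satisfies $|t|\le\chi(t)$. Put

$$H(w):=\|w\|^2+\Phi(w).$$

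A subscript $U$ on $H$, $\Phi$ or $\|\cdot\|$ restricts the sums to the pixels and edges inside $U$. The number of edges leaving a set $E$ is $\operatorname{Per}E$. The average of a field $g$ over a square $J$ is $g_J$. Distances between pixels are in the maximum norm. Circuits use horizontal and vertical steps, while $*$-paths may also use diagonal steps.

The constants $C,c>0$ depend only on $q$. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, with a deterministic factor. Throughout, $n$ is large.

### 2.3. Necessary conditions for a minimum

LEMMA 2.4. *Let $x$ be a global minimizer of $\mathcal E_y$, for arbitrary data $y$. Then $|x_i-y_i|\le3$ for all $i$. If $E$ is a union of zones and $\mathcal D$ is a set of jumps, each with an endpoint in $E$, then*

$$|\mathcal D|\le C|E|^{q/2}\Big(\sum_{ij\in\mathcal D}\varphi(x_i-x_j)\Big)^{1-q/2}.\tag{2.1}$$

*Proof.* Changing $x_i$ by $\pm1$ gives $2|x_i-y_i|\le5$. The bound (2.1) is trivial for $q=0$. For $q>0$ and a zone $Z$, the second derivative of $t\mapsto\mathcal E_y(x+t1_Z)$ at zero is nonnegative. Hence
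$$q(1-q)\sum_{i\in Z,\ j\notin Z}|x_i-x_j|^{q-2}\le2|Z|,$$
the sum being over edges. Sum over the zones in $E$ and apply Hölder's inequality to $1=(|t|^q)^{1-q/2}(|t|^{q-2})^{q/2}$. ∎

## 3. Organization of the noise into scales

### 3.1. Cells, buffers and potentials

Fix $\eta=(1-q)/10$, an integer $p\ge100/\theta$, $A=30p$ and $m=64(4A+1)$. Define

$$\rho_k=L_k^p,\qquad R_k=\rho_k^{10},\qquad L_{k+1}=R_k^3=L_k^A,$$

where $L_0$ is the largest power of two for which $L_1^2\le1/\sigma$. Our small parameter is

$$\kappa:=L_0^{-\eta/2}.$$

It tends to zero with $\sigma$. Put $\pi_k=L_{k+1}^{-10\cdot2^k}$, let $k_n$ be the least $k$ with $\pi_k\le n^{-10}$, and put $\ell=L_{k_n}$. Then $\ell=n^{o(1)}$.

A *$k$-cell* is a dyadic square of side $L_k$. A $0$-cell is *bad* if it contains a pixel with $|z_i|>1/L_1$. Suppose that $k<k_n$ and that the bad cells of levels up to $k$ are known.

**Buffers.** A $(k+1)$-cell is *crowded* if it contains more than $m$ bad $k$-cells, or if $|z_i|>L_k$ at some pixel within distance $L_{k+1}$ of it. A bad $k$-cell is *retained* if its $(k+1)$-cell is not crowded.

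For each retained $k$-cell, take the dyadic square of side $R_k$ containing it and the eight neighboring squares. The connected components $N$ of the union of all these squares are the *$k$-buffers*. Each contains at most $9m$ retained $k$-cells and consists of at most $81m$ squares, and $|z_i|\le L_k$ on it. The *core* $K_N$ is the set of pixels within distance $\rho_k$ of the retained $k$-cells of $N$. Let $\Omega_k$ be the union of the cores of levels at most $k$, with $\Omega_{-1}=\emptyset$ and $\Omega=\Omega_{k_n-1}$.

A set of diameter $L_{j+1}$ meets at most $C$ buffers of level $j$. A self-avoiding $*$-path with $P\ge L_k$ pixels therefore has at most

$$C\sum_{j<k}R_j^2\,(1+P/L_{j+1})\le\kappa P\tag{3.1}$$

pixels in buffers of levels below $k$. Likewise, these buffers cover a fraction at most $\kappa$ of any dyadic square of side at least $L_k$. By (3.1), the components of $\Omega_{k-1}$ have diameter less than $L_k$.

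**Potentials.** For a set $S$ of pixels, define

$$f_S(\zeta):=\max_{\operatorname{supp}u\subset S}\big\{2\langle u,\zeta\rangle-\|u\|^2-\Phi(u)\big\},\qquad G_S^y(s):=-f_S(y-s\mathbf 1).$$

Thus $G_S^y(s)\le0$ is the change of energy produced by the best holes in $S$ on a constant background $s$. It decreases with $S$ and is additive over disjoint nonadjacent sets. The function $f_S$ is convex, and $0\le f_S(\zeta)\le\|\zeta\|_S^2$, so its subgradients have norm at most $4\|\zeta\|_S$.

For a $k$-buffer $N$, let $K_N^-$ be the union of the components of $\Omega_{k-1}$ that meet or are adjacent to $K_N$, and let $K_N^+=K_N\cup K_N^-$. These sets lie within $2\rho_k$ of the retained $k$-cells of $N$ and have at most $C\rho_k^2$ pixels. Put

$$D_N^y:=G^y_{K_N^+}-G^y_{K_N^-}=G^y_{\Omega_{k-1}\cup K_N}-G^y_{\Omega_{k-1}}.$$

Then

$$D_N^y\le0,\qquad\sum_N D_N^y=G^y_\Omega,\tag{3.2}$$

where the sum is over the buffers of all levels. The sets are always constructed from $z$, even when the data $y$ differ from $z$. We omit the superscript when $y=z$.

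Define $d_i^k(s)=D_N'(s)/|N|$ if $i$ lies in the $k$-buffer $N$, and $d_i^k(s)=0$ otherwise. Statements on derivatives in $s$ are meant almost everywhere. Since $|D_N'(s)|\le C\rho_k^2(L_k+|s|)$, every dyadic square $J$ of side $\lambda\le L_{k+1}$ satisfies

$$|d^k_J(s)|\le\frac{C\rho_k^2(L_k+|s|)}{\max(\lambda,R_k)^2}\le\kappa2^{-k}(\lambda^{-1}+|s|).\tag{3.3}$$

A dyadic square $J$ of side $\lambda$ is *balanced* if

$$|z_J|\le\kappa\lambda^{\eta-1}\quad\text{and}\quad|d_J^j(s)|\le\kappa2^{-j}(\lambda^{\eta-1}+|s|)\tag{3.4}$$

for all $s$ and all $j<k_n$ with $L_{j+1}<\lambda$. For the other $j$, the second inequality follows from (3.3).

**The next level.** Let $\mathcal Q_k(z)$ record, for each pixel, the open interval of the grid $L_{k+1}^{-1}\mathbb Z$ containing $z_i$. A $(k+1)$-cell is *bad* if it is crowded, or if it contains an unbalanced dyadic square of side greater than $L_k$ for some noise $\tilde z$ with $\mathcal Q_{k+1}(\tilde z)=\mathcal Q_{k+1}(z)$.

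By induction, the bad cells, buffers and cores of levels up to $k$ are functions of $\mathcal Q_k(z)$. They are unchanged when $z$ is replaced by $-z$.

### 3.2. The typical noise

For a $k$-buffer $N$, we measure the closeness to a discontinuity by

$$\omega_N(r):=\sum_{S\in\{K_N^+,K_N^-\}}\operatorname{diam}\bigcup_{\|\zeta-z\|_\infty\le r}\partial f_S(\zeta)\ \le\ C\rho_k(L_k+r).\tag{3.5}$$

Put $b_i^k(r)=\omega_N(r)/|N|$ for $i\in N$, and $b_i^k(r)=0$ outside the $k$-buffers.

LEMMA 3.1. *For $\sigma$ small, the following hold.*

(a) *Whether a $k$-cell is bad depends only on the noise within distance $2L_k$ of it. The restrictions of the $k$-buffers, of $d^k$ and of $b^k$ to a $(k+1)$-cell depend only on the noise within distance $2L_{k+1}$ of it.*

(b) *A $k$-cell is bad with probability at most $\pi_k$. For $k\ge1$ this remains true when the noise at one pixel is fixed at a value in $[-3,3]$.*

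(c) *$\mathbb E\,b_i^k(r)\le r/L_{k+1}$ for all $r>0$.*

(d) *A dyadic square of side $\lambda>L_0$ is unbalanced with probability at most $\exp(-\lambda^{\eta/2})$.*

The proof is in the appendix. By (a), the cells of a given level split into $64$ classes, in each of which the associated variables are independent. The inequalities of Hoeffding and Bernstein are always applied class by class.

With high probability, no $k_n$-cell is bad, all dyadic squares of side greater than $\ell$ are balanced, and

$$\sum_{i\in J}b_i^k(r)\lesssim1+r|J|\tag{3.6}$$

for all $k<k_n$, all dyadic squares $J$ and all dyadic $r\in[1/n,4]$. Here (3.6) follows from (c), (3.5) and Bernstein's inequality. **We work on this event from now on.**

A bad cell that is not retained lies in a bad cell of the next level. Also, all dyadic squares in a $0$-cell that is not bad are balanced. Hence *every bad cell and every unbalanced square lies in a retained cell.*

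### 3.3. Free circuits

A pixel is *$k$-free* if it lies in no buffer of level below $k$. An edge or a circuit is $k$-free if all its pixels are. *Free* means $k_n$-free.

LEMMA 3.2. *Fix $k\le k_n$ and a pixel $o$. For the integers $r\in[2L_k,(1-2\kappa)n/2]$ there are disjoint, nested, $k$-free circuits $\Gamma_r(o)$ surrounding $o$. The pixels of $\Gamma_r(o)$ are at distance between $r-1$ and $r/(1-\kappa)$ from $o$. In particular $|\Gamma_r(o)|\ge8(r-1)$.*

*Proof.* Let $d(i)$ be the least number of $k$-free pixels on a $*$-path from $o$ to $i$. Then $d(i)\le\operatorname{dist}(o,i)+1$. By (3.1), $d(i)\ge(1-\kappa)\operatorname{dist}(o,i)$ when the distance is at least $L_k$.

Along a $*$-path, $d$ increases by at most one per step, and only on entering a $k$-free pixel. So the $k$-free pixels with $d=r$ block all $*$-paths from $o$ to distance greater than $r/(1-\kappa)$. By planar duality [12], they contain a circuit surrounding $o$. Outside this circuit $d\ge r$, which gives the nesting. ∎

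## 4. The effective objective function

Distribute each potential uniformly over its buffer:

$$P_i^y(s):=(s-y_i)^2+\sum_{N\ni i}\frac{D_N^y(s)}{|N|},\qquad\mathcal P^y(w):=\sum_i\big[P^y_i(w_i)-P^y_i(0)\big].$$

### 4.1. Averaging of the potentials

A *block* of level $k$ is the dyadic square $T$ of side $2L_k$ containing a retained $k$-cell. Let $\mathcal R(w)$ be the sum of $L_k^5$ over all levels $k$ and all blocks of level $k$ on which $w$ is not constant.

PROPOSITION 4.1. *For every image $w$,*

$$\big|\mathcal P(w)-\|w\|^2\big|\le C\kappa H(w)+n^{2\eta}+C\mathcal R(w).$$

*Proof.* We have $\mathcal P(w)-\|w\|^2=\sum_i\int_0^{w_i}g_i(s)\,ds$, where $g_i=-2z_i+\sum_kd_i^k$.

On each maximal block $T$, replace $g_i$ by $g_T$. This changes nothing if $w$ is constant on $T$. Otherwise, if $T$ has level $k$, (3.3) gives $|g_i(s)|\le CL_k+2\kappa|s|$ on $T$. The change is then at most $C\kappa\|w\|_T^2+CL_k^5$.

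A dyadic square that is not strictly contained in a block lies in no retained cell, so it is balanced. The new field, still denoted by $g$, therefore satisfies

$$|g_J(s)|\le4\kappa(\lambda^{\eta-1}+|s|)$$

for *every* dyadic square $J$, of side $\lambda$.

For a set $E$, let $e_\lambda$ be the average of $1_E$ over the dyadic squares of side $\lambda$. Then $\|e_\lambda-e_{2\lambda}\|_1\le C\lambda\operatorname{Per}E$. Let $\lambda_0$ be the least side with $\lambda_0^{\eta-1}\le|s|$, or $\lambda_0=n$ if there is none. The expansion

$$1_E=e_{\lambda_0}+\sum_{\lambda<\lambda_0}(e_\lambda-e_{2\lambda})\tag{4.1}$$

gives, with $\eta'=\eta/(1-\eta)$,

$$\Big|\sum_{i\in E}g_i(s)\Big|\le C\kappa\Big[(|s|+n^{\eta-1})|E|+|s|^{-\eta'}1_{|s|<1}\operatorname{Per}E\Big].$$

Take $E=\{w>s\}$ for $s>0$ and $E=\{w<s\}$ for $s<0$, and integrate in $s$. The volume terms give at most $C\kappa(\|w\|^2+n^\eta\|w\|)$. In the perimeter term, an edge $ij$ contributes at most $C\kappa\min(1,|w_i-w_j|)^{1-\eta'}\le C\kappa\varphi(w_i-w_j)$. ∎

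### 4.2. Removing the holes

The next proposition is the key step. Its error is proportional to the energy of the background, however large the energy of the holes.

PROPOSITION 4.2. *Let $U$ be $\Lambda$ or the interior of a free circuit. Let $y=z+h$ on $U$, and let $x$ be a global minimizer of $\mathcal E_y$. There is an image $w$, equal to $x$ outside the buffers contained in $U$, such that*

$$\mathcal E_y(x)\ge\mathcal E_y(w)+\sum_{N\subset U}\frac1{|N|}\sum_{i\in N}D_N^y(w_i)-C\kappa H_U(w)-k_n\|h\|_U^2\tag{4.2}$$

*and $\mathcal R(w1_U)\le C\kappa H_U(w)$.*

*Proof.* We examine the buffers in $U$ from the highest level down. In some buffers $N$ we replace $x$ by a constant on a set $S_N\subset K_N$. If $N$ has level $k$, this set is a union of interiors of $k$-free circuits. Each lower buffer is thus contained in $S_N$ or disjoint from it. In the first case it is *skipped*.

Let $N$ be a $k$-buffer that is not skipped, and drop the index $k$ from $L,\rho,R$. Call $N$ *heavy* if the sum of $\varphi(x_i-x_j)$ over its $k$-free edges exceeds $L^6$, and *light* otherwise. Nothing is done at level $k$ in a heavy buffer. Its $k$-free pixels are never modified, so

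$$\Phi_N(w)>L^6\quad\text{if $N$ is heavy.}\tag{4.3}$$

In Steps 1–3, $N$ is light and all circuits are the $k$-free ones of Lemma 3.2.

*Step 1: choice of $S_N$.* Let $v$ be a median of $x$ on $N$. Choose a pixel $o$ in each retained $k$-cell of $N$. The *outer circuits* of $o$ are the $\Gamma_r(o)$ with $R/100\le r\le R/50$ that avoid $K_N$. There are at least $cR$ of them, because the function $d$ of Lemma 3.2 takes at most $C\rho$ values on $K_N$. Let $t$ be the least number such that each $o$ has an outer circuit on which $|x-v|\le t$.

We claim that each $o$ also has an *inner circuit* $\Gamma_r(o)$, with $\rho/4\le r\le\rho/2$, on which $|x-v|\le t$. Otherwise each of these circuits meets a component $E_r$ of $\{|x-v|>t\}$. Each $E_r$ is a union of zones and is enclosed by an outer circuit. There are two cases.

- Some $E_r$ has diameter $D\ge\rho^{1/4}$. Let $o'$ be a rightmost pixel of it. The circuits $\Gamma_{r'}(o')$ with $D/8\le r'\le D/4$ lie in $N$, and each meets both $E_r$ and its complement. This gives $cD$ distinct $k$-free jumps leaving $E_r$. As $|E_r|\le CD^2$, (2.1) shows that their energy is at least $cD^\theta>L^6$.
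- All $E_r$ have diameter less than $\rho^{1/4}$. Then each $\Gamma_r(o)$ contains a jump leaving $E_r$. By (2.1), its energy is at least $c/|E_r|\ge c\rho^{-1/2}$. The total is at least $c\rho^{1/2}>L^6$.

Both cases contradict lightness, which proves the claim. Let $S=S_N$ be the union of the interiors of these inner circuits, one for each $o$. Replace $x$ by $v$ on $S$. Note that $S$ contains all the blocks of level $k$ in $N$.

*Step 2: the change of energy.* Put $u=1_S\operatorname{sign}(x-v)(|x-v|-t)_+$. The pixels adjacent to $S$ satisfy $|x-v|\le t$. Hence $|u_i-u_j|\le|x_i-x_j|$ on every edge, and the jumps around $S$ after the replacement cost at most $4|S|\varphi(t)$. On $S$ we have $|x_i-v-u_i|\le t$ and $|x_i-y_i|\le3$, so

$$(v+u_i-y_i)^2\le(x_i-y_i)^2+6t+t^2.$$

The energy before the replacement, minus the energy after it, is therefore at least

$$G_S^y(v)-C\rho^2\chi(t).\tag{4.4}$$

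Since $S\subset K_N$ and $S$ is not adjacent to $\Omega_{k-1}\setminus S$, we have $G^y_{\Omega_{k-1}\cup K_N}\le G^y_S+G^y_{\Omega_{k-1}\setminus S}$. Consequently

$$G_S^y(v)\ge D_N^y(v)+G^y_{\Omega_{k-1}\cap S}(v)=D_N^y(v)+\sum_{N'\subset S}D^y_{N'}(v).\tag{4.5}$$

The last sum is exactly the contribution of these skipped buffers to (4.2).

*Step 3: the errors.* Let $w$ be the image obtained after all levels have been treated. It equals $x$ on the outer circuits and on nine tenths of $N$. So each of the sets $\{w\ge v\}$ and $\{w\le v\}$ contains at least $0.4|N|$ pixels of $N$. It follows that

$$v^2|N|+\|w-v\|_N^2\le C\|w\|_N^2,\qquad\sum_{i\in N}\varphi(w_i-v)\le CR\,\Phi_N(w).\tag{4.6}$$

The second bound is the $\ell^1$ Poincaré inequality for $\varphi((w-v)_\pm)$ on a connected union of boundedly many squares of side $R$.

On an outer circuit $\Gamma$, subadditivity gives

$$\max_\Gamma\chi(w-v)\le\|w-v\|_\Gamma^2+\frac1{|\Gamma|}\sum_{i\in\Gamma}\varphi(w_i-v)+\Phi_\Gamma(w).$$

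Average over the outer circuits of each $o$ and use (4.6). This yields $\chi(t)\le CH_N(w)/R$.

Next, the bound on the subgradients of $f_S$ gives

$$|D_N^y(s)-D_N^y(v)|\le C\rho\big[\|h\|_N+\rho(L+|v|+|s-v|)\big]|s-v|\le\|h\|_N^2+C\rho^3\big[\chi(s-v)+v^2\big].$$

Set $s=w_i$, average over $i\in N$, and use (4.6) again. We obtain

$$D_N^y(v)-C\rho^2\chi(t)\ge\frac1{|N|}\sum_{i\in N}D_N^y(w_i)-\frac{C\rho^3}{R}H_N(w)-\|h\|_N^2.\tag{4.7}$$

*Step 4: summation.* Add (4.4), (4.5) and (4.7) over the light buffers. The terms of the heavy buffers may be inserted because $D_N^y\le0$. Buffers of one level are disjoint and $\sum_k\rho_k^3/R_k\le\kappa$, so (4.2) follows.

Finally, $w$ is constant on a block of level $k$ in $U$ unless its $k$-buffer is heavy. By (4.3), $\mathcal R(w1_U)\le C\sum_kL_k^{-1}\Phi_U(w)\le C\kappa H_U(w)$. ∎

## 5. Existence of macroscopic zones

### 5.1. Squares with few free jumps

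In this section the circuits $\Gamma_r(o)$ are free.

LEMMA 5.1. *Suppose that a square of side $s$ and center $o$ contains at most $M$ free jumps of $x$, where $2\ell\le M\le\kappa s/100$. Then one zone of $x$ contains all but at most $M$ of the circuits $\Gamma_r(o)$ with $13M\le r\le(1-2\kappa)s/2$. This zone contains at least $(1-C\kappa)s^2$ pixels of the square.*

*Proof.* Take centers spaced $5M$ apart, starting at $o$ and going right, up to distance $s/2-13M$. About each center there is a circuit with index in $[10M,11M]$ on which $x$ is constant. It encloses the square of radius $9M$ and lies within radius $12M$.

The interiors of two consecutive circuits overlap, and neither contains the other. So the circuits intersect, and the whole chain lies in one zone. The chain meets every $\Gamma_r(o)$ in the stated range, and $x$ is constant on all but $M$ of these. Summing $|\Gamma_r(o)|\ge8(r-1)$ gives the last assertion. ∎

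### 5.2. Proof of Theorem 2.2

Let $Q$ have side $s$ and center $o$. For $r\le(1-2\kappa)s/2$, let $U_r$ be the interior of $\Gamma_r=\Gamma_r(o)$. Apply Proposition 4.2 with $U=U_r$ and $h=0$, and put $w^\circ=w1_U$.

Compare $x$ with the image that equals $x$ outside $U$ and consists, inside $U$, of the best holes in $\Omega\cap U$ on the background zero. By (3.2), the pixels of $U$ and the edges touching them contribute at most
$$\sum_{i\in U}P_i(0)+4\sum_{j\in\Gamma_r}\varphi(x_j)$$
to its energy. Also, $\Phi(w^\circ)$ exceeds the energy of $w$ on these edges by at most $4\sum_{\Gamma_r}\varphi(x_j)$. Propositions 4.1 and 4.2 therefore give

$$(1-C\kappa)H(w^\circ)\le8\sum_{j\in\Gamma_r}\varphi(x_j)+n^{2\eta}.\tag{5.1}$$

Let $T(r)$ be the part of $H(x)$ carried by the free pixels and free edges of $U_r$. It is nondecreasing in $r$, and $T(r)\le H(w^\circ)$. Average (5.1) over the circuits with index in $[r,r')$ and use Hölder's inequality:

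$$T(r)\le\frac{Cn^{2-q}}{r'-r}\,\big(1+T(r')\big)^{q/2}+Cn^{2\eta}.$$

Since $\theta(1-q/2)=1-q$, the function $\bar T=\max(1,n^{-\theta}T)$ satisfies

$$\bar T(r)\le\frac{Cn}{r'-r}\,\bar T(r')^{1/2}.$$

At free pixels $|z_i|\le1$, so $|x_i|\le4$ and $\bar T\le Cn^2$. Start from $r_1=\lfloor(1-3\kappa)s/2\rfloor$ and iterate $\lceil\log_2\log n\rceil$ times, with gaps $\lfloor2^{-j}\kappa s/2\rfloor$ for $j\ge1$. We obtain $T(r_1)\le C'n^\theta$. Here $C'$ depends on $q,\kappa,\alpha$.

By (2.1) with $E=\Lambda$, the set $U_{r_1}$ contains at most $C'n$ free jumps. Cover all but a fraction $C\kappa$ of $Q$ by disjoint squares in $U_{r_1}$ of side $s'=\lfloor c_1n\rfloor$. The squares with more than $\lfloor\kappa s'/100\rfloor$ free jumps have total area at most $C'ns'$. This is at most $\kappa|Q|$ if $c_1$ is a sufficiently small constant. Lemma 5.1 applies to every other square. The theorem follows with $c_0=c_1^2/2$, once $C\kappa\le\varepsilon$. ∎

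## 6. The stability radius

Now $x^*=0$, the data are $y=z+h$, and $x$ is a global minimizer of $\mathcal E_y$. Let $w$ be given by Proposition 4.2 with $U=\Lambda$. Put

$$M_N(s):=D_N^y(s)-D_N^y(0)-D_N(s)+D_N(0),$$

$$\mathcal M(w):=\mathcal P^y(w)-\mathcal P(w)=-2\langle h,w\rangle+\sum_N\frac1{|N|}\sum_{i\in N}M_N(w_i).$$

Propositions 4.1 and 4.2 give

$$\mathcal E_y(x)-\sum_iP_i^y(0)\ge(1-C\kappa)H(w)+\mathcal M(w)-n^{2\eta}-k_n\|h\|^2.\tag{6.1}$$

The mean value theorem for convex functions, applied in the direction $h$, gives

$$|M_N(s)|\le\|h\|_N\,\omega_N(\|h\|_N+|s|).\tag{6.2}$$

### 6.1. Perturbations preserving the zone

*Proof of Theorem* 2.3(a). By (3.2), $\sum_iP_i^y(0)$ is the energy of an image, so the left side of (6.1) is nonpositive. Write $H=H(w)$. By (6.2) and the Cauchy–Schwarz inequality,

$$|\mathcal M(w)|\lesssim\|h\|\sqrt H+X_1+\|h\|\sqrt{X_2},$$

where

$$X_1=\sum_N\|h\|_N\,\omega_N(2\|h\|_N),\qquad X_2=\sum_N\frac1{|N|}\sum_{i\in N}\omega_N(2|w_i|)^2.$$

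*Term $X_1$.* For dyadic $r\in[1/n,1/2]$, consider the buffers with $r<\|h\|_N\le2r$. By (3.6) they contribute $\lesssim r^2n^2$. Their number is $\lesssim\|h\|^2/r^2$, so they also contribute $\lesssim\|h\|^2/r$. The smaller of these bounds is at most $n^{2/3}\|h\|^{4/3}$. The buffers with $\|h\|_N\le1/n$ contribute $\lesssim1$, and those with $\|h\|_N>1$ contribute $\lesssim\|h\|^2$.

*Term $X_2$.* Tile $\Lambda$ by dyadic squares of side comparable to $r^{-1/2}$. A tile that meets a set $E$ is contained in $E$ or contains an edge leaving $E$. Thus (3.6) implies

$$\sum_{i\in E}b_i^k(4r)\lesssim r|E|+\operatorname{Per}E.$$

Averaging over $s\in[r/2,r]$ provides a level for which $E=\{|w|>s\}$ has $\operatorname{Per}E\le\Phi(w)/\varphi(r/2)$. As $\omega_N(2)\lesssim1$, the pixels with $r<|w_i|\le2r$ contribute $\lesssim\|w\|_1+n^q\Phi(w)$ to $X_2$. The pixels with $|w_i|\le1/n$ contribute $\lesssim n$, and those with $|w_i|>1$ contribute $\lesssim\|w\|^2$. Hence

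$$X_2\lesssim n+n\sqrt H+n^qH.$$

Insert these bounds into (6.1) and apply Young's inequality:

$$H\lesssim n^{2\eta}+n^{2/3}\|h\|^{4/3}+n^q\|h\|^2.\tag{6.3}$$

The exponents satisfy

$$2\eta<\theta,\qquad\frac23+\frac43\gamma=\theta,\qquad q+2\gamma=\theta-\frac{(1-q)^2}{2-q}.$$

So $\|h\|\le n^{\gamma-\delta}$ implies $H\le n^{\theta-\delta'}$, for some $\delta'\in(0,1)$ depending on $q$ and $\delta$. Since $w=x$ at the free pixels, (2.1) shows that $x$ has at most $M=Cn^{1-\delta'/2}$ free jumps.

Fix a pixel $o$. Form $Z$ by choosing $8(r-1)$ pixels from each free circuit $\Gamma_r(o)$, $2\ell\le r\le(1-2\kappa)n/2$. This set depends only on $z$, and $|Z|\ge(1-5\kappa)n^2$. By Lemma 5.1, one zone of $x$ contains all but $CMn=o(n^2)$ of its pixels. ∎

### 6.2. A perturbation splitting the zone

*Proof of Theorem* 2.3(b). We may assume $\delta<1/2$. The best hole consisting of one pixel has energy

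$$e(\zeta):=\min_t\{t^2-2\zeta t+4\varphi(t)\}.$$

Let $\tau=\min_{t>0}(t/2+2t^{q-1})\in[1/2,5/2]$. The minimum is attained only at $t_0=(4-4q)^{1/(2-q)}$. Then $e=0$ on $[-\tau,\tau]$, and $e'(\zeta)\to-2t_0$ as $\zeta\downarrow\tau$. Let $\nu$ be the density of $\mathcal N(0,\sigma^2)$ at $\tau$. For $\sigma$ small, $\nu L_1\le\kappa$.

Let $\Lambda_1$ be the left half of $\Lambda$, and put

$$r=n^{-1/(2-q)+\delta/2},\qquad a=t_0\nu r,\qquad w^*=-a1_{\Lambda_1},\qquad V=a^2n^2.$$

Thus $V$ is a constant multiple of $n^{\theta+\delta}$. We construct $h$ so that $w$ must be close to $w^*$.

*Step 1: the perturbation.* Call a pixel $i$ *critical* if

- $i\in\Lambda_1$ and $z_i\in[\tau-2r,\tau-r]$;
- all other pixels within distance $3L_1$ of $i$ satisfy $|z_j|\le1/L_1$;
- $i$ lies in no buffer of level one or higher.

By Lemma 3.1(b), given $z_i$, the last condition fails with probability at most $\sum_{k\ge1}9R_k^2\pi_k\le\kappa$. So each pixel of $\Lambda_1$ is critical with probability $(1+O(\kappa))\nu r$.

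Let $h_i=3r$ at the critical pixels and $h_i=0$ elsewhere. By Markov's inequality, with high probability,

$$\|h\|^2\lesssim r^3n^2=n^{2\gamma+3\delta/2}.$$

In particular $\|h\|\le n^{\gamma+\delta}$ and $n^{o(1)}\|h\|^2=o(V)$.

The $0$-buffer $N$ of a critical pixel $i$ consists of nine squares of side $R_0$. Only such buffers have $M_N\ne0$. Let $u$ be supported in $K_N$, and let $\bar u=\max_{j\ne i}|u_j|$. Consider the row and the column through $i$, and a row or column that avoids $i$ and passes through a pixel attaining $\bar u$. They give
$$\Phi(u)\ge4\varphi(u_i)+2\varphi(\bar u).$$
For $|s|\le r$, the data terms of the pixels $j\ne i$ in $G_{K_N}(s)$ sum to at least $\bar u^2-\bar u\ge-\varphi(\bar u)$. Hence the best hole is supported at $i$, for the data $z$ and for the data $y$. For $|s|\le r$ we get $D_N(s)=0$ and $D_N^y(s)=e(z_i+3r-s)$, so

$$M_N(s)=(2t_0+o(1))\,s\qquad(|s|\le r).\tag{6.4}$$

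For all $s$, (6.2) and (3.5) give $|M_N(s)|\le C\rho_0r(L_0+|s|)$.

*Step 2: lower bound.* Put $\mu_i=1/|N|$ on the $0$-buffers of the critical pixels, and $\mu_i=0$ elsewhere. Its mean $\bar\mu_i$ is at most $2\nu r$. Except within distance $2R_0$ of the boundary of $\Lambda_1$, it equals $(1+O(\kappa))\nu r1_{\Lambda_1}(i)$.

The field $\mu$ has range of dependence $C\ell$. By Hoeffding's inequality, with high probability $|(\mu-\bar\mu)_J|\lesssim1/\lambda$ for all dyadic squares $J$ of side $\lambda$. Then (4.1) with $\lambda_0=n$ gives, for every set $E$,

$$\Big|\sum_{i\in E}(\mu_i-\bar\mu_i)\Big|\lesssim\operatorname{Per}E+n.\tag{6.5}$$

Let $\bar s$ be the truncation of $s$ to $[-r,r]$, and put $\psi(s)=2t_0\bar s-\kappa|\bar s|-L_1\bar s^2/r$. The two estimates on $M_N$ yield

$$M_N(s)\ge\psi(s)-L_1r|s|,\qquad\text{while}\qquad\psi(s)\ge2t_0s-\kappa|s|-2L_1s^2/r.$$

The function $\psi$ has Lipschitz constant $CL_1$ and varies only on $[-r,r]$. Integrating (6.5) over the level sets of $w$, we find

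$$\Big|\sum_i(\mu_i-\bar\mu_i)\psi(w_i)\Big|\lesssim r^{1-q}\Phi(w)+rn.$$

The terms $\langle h,w\rangle$ and $L_1r\sum_i\mu_i|w_i|$ are $\lesssim\|h\|\,\|w\|$. The strips along the boundary of $\Lambda_1$ contribute $\lesssim a\sqrt n\,\|w\|$ to $\sum_i\bar\mu_iw_i$. All these errors are $o(1)(H(w)+V)$. Using $\nu L_1\le\kappa$ and $a\|w\|_1\le V+\|w\|^2$, we conclude that

$$\mathcal M(w)\ge-2\langle w^*,w\rangle-C\kappa\,(H(w)+V).$$

Thus (6.1) becomes

$$\mathcal E_y(x)-\sum_iP_i^y(0)\ge\|w-w^*\|^2-\|w^*\|^2+\Phi(w)-C\kappa\,(H(w)+V).\tag{6.6}$$

*Step 3: upper bound.* Use the competitors $w^*+u$ with $u$ supported in $\Omega$. By subadditivity,

$$\mathcal E_y(x)\le\|w^*-y\|^2+\Phi(w^*)-f_\Omega(y-w^*).$$

Write $f_\Omega=\sum_N(f_{K_N^+}-f_{K_N^-})$. A buffer on which $w^*$ is constant contributes the value of $D_N^y$ at that constant. The other buffers number $\lesssim n$, and for each of them the contribution differs from the average of $D_N^y(w_i^*)$ by $\lesssim a$. Also $\Phi(w^*)=2n\varphi(a)=o(V)$, by the choice of $r$. Therefore

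$$\mathcal E_y(x)-\sum_iP_i^y(0)\le\mathcal P(w^*)+\mathcal M(w^*)+o(V).$$

The image $w^*$ is constant on every block, so Proposition 4.1 gives $\mathcal P(w^*)\le\|w^*\|^2+C\kappa V$. Since $a\le r$, (6.4) and (6.5) give $\mathcal M(w^*)\le-2\|w^*\|^2+C\kappa V$.

Comparison with (6.6) now yields $\|w-w^*\|^2+\Phi(w)\le C\kappa(H(w)+V)$, and hence

$$\|w-w^*\|^2\le C\kappa\,a^2n^2.$$

We have $x=w$ outside the buffers, which cover at most $\kappa n^2$ pixels. So $|x_i-w_i^*|<a/2$ at all but $C\kappa n^2$ pixels. No value of $x$ can then be taken on more than $(1/2+C\kappa)n^2$ pixels. ∎

## 7. Conclusion

At a fixed resolution, all the PFs $|t|^q$ with $0\le q\le1$ produce exactly constant zones. As the resolution increases, with a fixed and sufficiently strong regularization, they separate into three classes. For a constant original image, total variation has no macroscopic zone. For $1/2<q<1$ there is a dominant zone, but a perturbation of vanishing norm splits it. For $q<1/2$ the dominant zone survives, up to a vanishing fraction of its pixels, on balls of data whose radius tends to infinity.

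The results concern global minimizers and say nothing about the local minimizers reached by a given algorithm. We have not determined whether the radius stays bounded away from zero at $q=1/2$. For an original image with edges, we obtain a bounded number of zones covering most of each constant square, but we have not shown that one zone suffices.

## 8. Appendix

*Proof of Lemma* 3.1. Part (a) follows by induction. The $k$-buffers meeting a $(k+1)$-cell are determined by the retained cells within distance $CR_k$ of it. Their retention involves only that cell, its neighbors, and the pixels within distance $L_{k+1}$ of those. The lower cores that enter the potentials involve a range $CR_k+CL_k<L_{k+1}$.

**Distance to a discontinuity.** We first show that for a $k$-buffer $N$,

$$\mathbb E\,[\omega_N(r)\mid\mathcal Q_k]\le L_{k+1}^6\,r.\tag{8.1}$$

For $r\ge1$ this follows from (3.5). Let $r<1$. Given $\mathcal Q_k$, the set $S=K_N^\pm$ is fixed and has $D\le C\rho_k^2$ pixels. The $z_i$, $i\in S$, are conditionally independent, with densities bounded by $C(L_{k+1}+L_k/\sigma^2)\le CL_{k+1}^5$. Put $t=2rD$ and

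$$W=\sum_{i\in S}\big[f_S(z+t1_{\{i\}})+f_S(z-t1_{\{i\}})-2f_S(z)\big].$$

Subtract from $f_S$ a supporting affine function at $z$. The remainder is convex and nonnegative, and it is at most $W$ on the convex hull of the points $z\pm t1_{\{i\}}$. This hull contains the Euclidean ball of radius $2r\sqrt D$ about $z$. On the ball of half that radius, the subgradients of the remainder therefore have norm at most $W/(r\sqrt D)$.

The integral of a second difference of step $t$ over an interval is at most $t^2$ times the increase of the derivative over the interval enlarged by $t$. Integrating each term of $W$ in its own coordinate gives

$$\mathbb E[W\mid\mathcal Q_k]\le CD\,L_{k+1}^5\,t^2\sqrt D\,(L_k+t).$$

So the left side of (8.1) is at most $C\rho_k^8L_{k+1}^5r$, as required.

A pixel lies in a $k$-buffer with probability at most $9R_k^2\pi_k$ if (b) holds at level $k$. By (8.1), (b) at level $k$ implies (c) at level $k$. At level zero, (b) follows from the Gaussian tail bound and $1/(L_1\sigma)\ge L_1$. Assume now that (b) holds up to level $k$.

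**Unbalanced squares.** Let $J$ have side $\lambda\in(L_k,L_{k+1}]$, and let $\mathcal Q_{k+1}(\tilde z)=\mathcal Q_{k+1}(z)$. Then $\|\tilde z-z\|_\infty\le\lambda^{-2}$, and the two noises have the same buffers up to level $k$. The first condition in (3.4) holds for all such $\tilde z$ unless $|z_J|>\kappa\lambda^{\eta-1}/2$. This has probability at most $2e^{-c\lambda^\eta}$.

Let $L_{j+1}<\lambda$. For $|s|\ge1$, the second condition in (3.4) follows from the first inequality in (3.3), applied to single pixels. For $|s|\le r$, where $r$ is dyadic and $\lambda^{\eta-1}\le r\le1$,

$$|d_J^j(s;\tilde z)|\le|d_J^j(0;z)|+C\rho_j\,b_J^j(2r).$$

By (8.1), the derivative at zero exists almost surely. It has mean zero, by the symmetry $z\mapsto-z$. By (c), the mean of the last term is at most $\kappa2^{-j}r/8$.

Each of $\lambda^2d_J^j(0;z)$ and $C\rho_j\lambda^2b_J^j(2r)$ is a sum of $(\lambda/L_{j+1})^2$ variables bounded by $C\rho_j^3$, one for each $(j+1)$-cell. By (a) and Hoeffding's inequality, a deviation of $\kappa2^{-j}\lambda^{1+\eta}/8$ from the mean has probability at most

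$$C\exp\big(-c\kappa^24^{-j}\lambda^{2\eta}L_{j+1}^2\rho_j^{-6}\big)\le Ce^{-\lambda^\eta}.$$

A union bound over $j$ and $r$ shows that $J$ is balanced for all admissible $\tilde z$, except with probability $\exp(-\lambda^{\eta/2})$. Fixing the noise at one pixel affects only $C$ terms of each sum, and changes $z_J$ negligibly, so the same bound holds in that case. With $\tilde z=z$, the argument also applies to $\lambda>\ell$. This gives (d).

**Crowded cells.** If a $(k+1)$-cell contains more than $m$ bad $k$-cells, one of the $64$ classes contains more than $4A+1$ of them. At most one of these depends on a fixed pixel. The probability of this event is thus at most

$$(L_{k+1}^2\pi_k)^{4A}\le L_{k+2}^{-32\cdot2^k}\le\pi_{k+1}/3.$$

A nearby pixel with $|z_i|>L_k$ occurs with probability at most $CL_{k+1}^2e^{-L_k^2/2}$. An unbalanced square occurs with probability at most $CL_{k+1}^2\exp(-L_k^{\eta/2})$. Both bounds are below $\pi_{k+1}/3$, because $\log(1/\pi_{k+1})\le C(\log L_k)^2$. This proves (b) at level $k+1$. ∎

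## REFERENCES

[1] M. Aizenman and J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Comm. Math. Phys., 130 (1990), pp. 489–528.

[2] L. Boysen, A. Kempe, V. Liebscher, A. Munk, and O. Wittich, *Consistencies and rates of convergence of jump-penalized least squares estimators*, Ann. Statist., 37 (2009), pp. 157–183.

[3] J. Bricmont and A. Kupiainen, *Phase transition in the 3d random field Ising model*, Comm. Math. Phys., 116 (1988), pp. 539–572.

[4] A. Chambolle, *Total variation minimization and a class of binary MRF models*, in EMMCVPR 2005, Lecture Notes in Comput. Sci. 3757, Springer, 2005, pp. 136–152.

[5] X. Chen, M. K. Ng, and C. Zhang, *Non-Lipschitz $\ell_p$-regularization and box constrained model for image restoration*, IEEE Trans. Image Process., 21 (2012), pp. 4709–4721.

[6] P. Dario, M. Harel, and R. Peled, *Random-field random surfaces*, Probab. Theory Related Fields, 186 (2023), pp. 91–158.

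[7] H. von Dreifus and A. Klein, *A new proof of localization in the Anderson tight binding model*, Comm. Math. Phys., 124 (1989), pp. 285–299.

[8] Z. Fan and L. Guan, *Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs*, Ann. Statist., 46 (2018), pp. 3217–3245.

[9] J. Z. Imbrie, *The ground state of the three-dimensional random-field Ising model*, Comm. Math. Phys., 98 (1985), pp. 145–176.

[10] Y. Imry and S.-K. Ma, *Random-field instability of the ordered state of continuous symmetry*, Phys. Rev. Lett., 35 (1975), pp. 1399–1401.

[11] K. Jalalzai, *Some remarks on the staircasing phenomenon in total variation-based image denoising*, J. Math. Imaging Vision, 54 (2016), pp. 256–268.

[12] H. Kesten, *Percolation Theory for Mathematicians*, Birkhäuser, Boston, 1982.

[13] P. Massart, *Concentration Inequalities and Model Selection*, Lecture Notes in Math. 1896, Springer, 2007. (For the inequalities of Hoeffding and Bernstein.)

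[14] M. Nikolova, *Local strong homogeneity of a regularized estimator*, SIAM J. Appl. Math., 61 (2000), pp. 633–658.

[15] M. Nikolova, *Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares*, Multiscale Model. Simul., 4 (2005), pp. 960–991.

[16] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.

[17] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270, 2026.
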